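# Strong ellipticity and isotropic polyconvex neural networks – a sufficient and necessary local criterion for compressible and incompressible materials

Claude

*Autonomous unpublished manuscript*

**Abstract:** Which material responses can an isotropic polyconvex neural network produce near one prescribed finite deformation? This work shows that, in three dimensions, every strongly elliptic response can be produced. A smooth isotropic energy that is strongly elliptic at a deformation coincides, for all deformations with nearby principal stretches, with a globally polyconvex isotropic energy. The latter can be chosen in the four-term form of the reduced Convex Signed Singular Value Neural Network (CSSV-NN), with one convex function of three variables, or of two under incompressibility. Hence, isotropic polyconvexity implies no non-strict pointwise constitutive inequality beyond the Legendre–Hadamard condition. Ball's criterion is more restrictive at every distorted state. For incompressible materials, its local range is determined, and its recent improvement is shown to be equivalent to the original. Examples show that the main theorem fails globally, for degenerate ellipticity and in every dimension above three.

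## 1 Introduction

Neural constitutive models are usually made polyconvex in order to guarantee ellipticity. Expressiveness may then be lost twice: elliptic energies need not be polyconvex, and polyconvex energies need not satisfy the criterion on which the network is built [4].

Geuken et al. [1] compare four networks for isotropic materials. The CSSV-NN rests on the exact criterion of Wiedemann and Peter [2] and is universal among isotropic polyconvex energies. The Ball NN and the UInvar NN rest on variants of Ball's criterion [3]. The reduced CSSV-NN evaluates a convex function of only three inputs (two under incompressibility) four times. Nevertheless, it is as accurate as the full network in every incompressible example of [1]. These comparisons concern large ranges of deformation. They do not reveal which networks already exclude some elliptic behavior *near a single deformed state*. That question is answered here.

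The closest earlier results concern the stress-free reference state, where isotropy is not needed. Polyconvex energies that agree with a given one near $SO(n)$ are constructed in [5], see also [6]. At deformed states, individual inequalities have been examined. Ball's criterion implies Hill's inequality for incompressible materials [7], while counterexamples show that polyconvexity alone does not, see the account in [4, Sec. 1.1]. Schneider [8] derives obstructions for several restrictive architectures. In planar incompressible isotropic elasticity, rank-one convexity and polyconvexity coincide [9, 10]. On $\mathbb R^{3\times3}$, however, they differ already for quadratic forms [11], so that even a local equivalence is false for general energies.

The contributions are:

- Proof that strong ellipticity at a state is equivalent to an exact representation near that state by the reduced form with a uniformly convex function.
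- A local approximation theorem for reduced CSSV-NNs that covers energy, stress and tangent of every strongly elliptic isotropic material, polyconvex or not.
- The local range of Ball's criterion for incompressible materials, and the equivalence of its original and improved versions in that case.
- Examples that delimit the main theorem.

Section 2 fixes the setting. The main theorem is proven in Section 3 and applied in Section 4. Section 5 treats Ball's criterion and Section 6 contains the examples. Two technical lemmas are proven in the appendix.

## 2 Constraints and energy parametrizations

### 2.1 The compressible case

An *energy* is a frame-indifferent, isotropic function $\Psi(F)=W(\nu)$, where $\nu=(\nu_1,\nu_2,\nu_3)$ are the signed singular values of $F$ and $J=\nu_1\nu_2\nu_3$. Thus, $W$ is invariant under the group $\Pi_3$ of permutations and even sign changes. It is *polyconvex* if $\Psi$ is a convex, lower semicontinuous function of $(F,\operatorname{cof}F,\det F)$. By [2, Thm. 1.1], this holds if and only if $W$ is a convex, lower semicontinuous function of
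$$m(\nu)=(\nu_1,\nu_2,\nu_3,\nu_2\nu_3,\nu_1\nu_3,\nu_1\nu_2,\nu_1\nu_2\nu_3).$$

Fix stretches $\lambda_1\ge\lambda_2\ge\lambda_3>0$. Let $F_0=\operatorname{diag}\lambda$ and $y=\nu-\lambda$, and let $S$ be the group of permutations that fix $\lambda$. A *window* is a set
$$\mathcal U_r=\{F:\ \det F>0,\ |\lambda(F)-\lambda|<r\},\qquad 0<r<\lambda_3,$$
where $\lambda(F)$ are the ordered principal stretches. A window restricts neither the rotation nor the principal axes.

Smooth means $C^\infty$. By [12, Sec. 6], $\Psi$ is smooth on a window if and only if $W$ is. Writing $W_i$, $W_{ij}$ for the derivatives at $\lambda$ and $u_i=H_{ii}$, one has
$$D^2\Psi(F_0)[H,H]=u\cdot D^2W\,u+\frac12\sum_{i<j}\Big(s_{ij}(H_{ij}+H_{ji})^2+t_{ij}(H_{ij}-H_{ji})^2\Big),\tag{1}$$
$$s_{ij}=\frac{W_i-W_j}{\lambda_i-\lambda_j},\qquad t_{ij}=\frac{W_i+W_j}{\lambda_i+\lambda_j},$$
with $s_{ij}=W_{ii}-W_{ij}$ if $\lambda_i=\lambda_j$. This formula is valid in every dimension.

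The energy is *strongly elliptic* at $F_0$ if (1) is positive for all $H$ of rank one. The *Legendre–Hadamard condition* is the non-strict version. For $H$ of rank one, $H_{ij}H_{ji}=u_iu_j$. Therefore, for such $H$ and every symmetric matrix $C=(c_{ij})$ with zero diagonal,
$$D^2\Psi(F_0)[H,H]=u\cdot(D^2W-C)u+\frac12\sum_{i<j}\Big((s_{ij}+c_{ij})(H_{ij}+H_{ji})^2+(t_{ij}-c_{ij})(H_{ij}-H_{ji})^2\Big).\tag{2}$$
Taking $H$ with a single off-diagonal entry shows that strong ellipticity implies $s_{ij}+t_{ij}>0$. For $\lambda_i\ne\lambda_j$, this is the Baker–Ericksen inequality, since
$$s_{ij}+t_{ij}=2\,\frac{\lambda_iW_i-\lambda_jW_j}{\lambda_i^2-\lambda_j^2}.\tag{3}$$

### 2.2 The incompressible case

Here $\lambda_1\lambda_2\lambda_3=1$, and energies and windows are restricted to $\det F=1$. Ellipticity is tested only on the rank-one directions with $\operatorname{cof}F_0:H=\sum_iu_i/\lambda_i=0$, along which the determinant is constant. The polyconvexity criterion holds with the last entry of $m$ removed [1, Cor. 2].

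### 2.3 The reduced form and the Ball form

Let $e(\nu)=(\nu_1+\nu_2+\nu_3,\ \nu_2\nu_3+\nu_1\nu_3+\nu_1\nu_2,\ J)$. Let $E_0=I$, and let $E_i$ change the signs of the two entries other than $\nu_i$. With $x_k(\nu)=e(E_k\nu)$, the *reduced form* is
$$\Psi_N(F)=\frac14\sum_{k=0}^3N(x_k(\nu)),\qquad N:\mathbb R^3\to\mathbb R\ \text{convex}.\tag{4}$$
The third argument is dropped under incompressibility. The reduced CSSV-NN of [1, Sec. 4.2] is (4) with an input convex neural network (ICNN) as $N$.

Write $x_k=(p_k,J)$ with $p_k\in\mathbb R^2$. For $\{i,j,l\}=\{1,2,3\}$ set $v_i=(\nu_i,\nu_j\nu_l)$, and set $v_0=v_1+v_2+v_3$. Then
$$p_k=2v_k-v_0\quad(k=0,\dots,3),\qquad \sum_kp_k=0.\tag{5}$$
The map $(\nu_i,\nu_j)\mapsto(\nu_j,\nu_i)$ exchanges $p_i$ and $p_j$. The map $(\nu_i,\nu_j)\mapsto(-\nu_j,-\nu_i)$ exchanges $p_0$ and $p_l$. Each leaves the other two points fixed. As these maps generate $\Pi_3$, the function $\Psi_N$ is a polyconvex energy.

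An energy has *Ball form* if $W=\psi\circ m$ for positive stretches, where $\psi$ is real-valued, convex and non-decreasing in its first six arguments. This is the improved Ball criterion [1, Thm. 3, Cor. 5]. All Ball NNs and UInvar NNs have this form.

## 3 A sufficient and necessary local criterion

### 3.1 The compressible case

**Theorem 1 (Local representation of strongly elliptic energies).** *For an energy $\Psi$ that is smooth on a window, the following are equivalent.*

*(a) $\Psi$ is strongly elliptic at $F_0$.*

*(b) There is a smooth, uniformly convex $N:\mathbb R^3\to\mathbb R$ such that $\Psi=\Psi_N$ on some window.*

*(c) For some $\varepsilon>0$, the energy $\Psi-\varepsilon|F|^2$ coincides on some window with a real-valued, globally polyconvex energy.*

The substance is (a)⇒(b). Lemma 2 provides a null Lagrangian that convexifies the Hessian at $F_0$. This is not enough, because a supporting function must also lie below $W$ at the other points of the orbit $\Pi_3\lambda$, of which there are up to 23. Only its cubic coefficient is still free. Lemma 3 shows that this one parameter always suffices. Lemmas 4 and 5 then yield $N$.

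**Lemma 2 (Strong ellipticity by three multipliers).** *$\Psi$ is strongly elliptic at $F_0$ if and only if there is a symmetric $C$ with zero diagonal such that*
$$-s_{ij}<c_{ij}<t_{ij}\quad(i<j),\qquad D^2W-C\ \text{is positive definite}.\tag{6}$$
*Moreover, $C$ can be chosen $S$-invariant.*

This lemma is related to the copositivity criterion of Simpson and Spector [13] and to Diananda's theorem on small copositive matrices [14].

*Proof.* Sufficiency follows from (2). Conversely, the box $\mathcal B=\{C:-s_{ij}\le c_{ij}\le t_{ij}\}$ has non-empty interior. For symmetric $Y$, define
$$f(Y)=\max_{C\in\mathcal B}(D^2W-C):Y=D^2W:Y+2\sum_{i<j}\max(s_{ij}Y_{ij},-t_{ij}Y_{ij}).$$
Inserting the rank-one matrix $H_{ij}=\operatorname{sgn}(u_i)\sqrt{|u_iu_j|}$ into (1) gives $f(u\otimes u)>0$ for $u\ne0$.

Let $\mathcal Y$ be the set of positive semidefinite matrices of trace one. Prescribing the weak signs of the off-diagonal entries splits $\mathcal Y$ into eight compact convex sets, and $f$ is linear on each. Hence, $f$ attains its minimum over $\mathcal Y$ at an extreme point $Y$ of one of them.

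If no off-diagonal entry of $Y$ vanishes, then $Y$ is extreme in $\mathcal Y$. It thus has rank one, and $f(Y)>0$.

Otherwise, say $Y_{12}=0$. Then $Y$ is the Gram matrix of three vectors, the first two of which are orthogonal. Their coordinates in an adapted orthonormal basis give
$$Y=u\otimes u+u'\otimes u'+u''\otimes u'',\qquad u=(*,0,*),\quad u'=(0,*,*),\quad u''=(0,0,*).$$
Each off-diagonal entry comes from at most one summand. Hence, $f$ is additive on this sum, and again $f(Y)>0$.

By the minimax theorem, some $C\in\mathcal B$ satisfies $(D^2W-C):Y>0$ for all $Y\in\mathcal Y$. Moving $C$ slightly towards the center of $\mathcal B$ gives (6). Conditions (6) are convex and $S$-invariant, so $C$ may be averaged over $S$. ∎

In the next lemma, $(\xi_1,\xi_2)^\perp=(-\xi_2,\xi_1)$. Its hypothesis describes an *expansive motion*. The linear relation used in the proof is the classical self-stress of four points, as employed by Rote, Santos and Streinu [15].

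**Lemma 3 (Four points in convex position).** *Let $\bar p_k$ be two, three or four distinct points of $\mathbb R^2$, each a vertex of their convex hull. Let $a_k\in\mathbb R^2$ satisfy*
$$d_{kl}:=(a_k-a_l)\cdot(\bar p_k-\bar p_l)>0\qquad(k\ne l).$$
*Then there are $g\in\mathbb R^2$ and $\omega\in\mathbb R$ such that $b_k=a_k+g+\omega\bar p_k^\perp$ satisfies*
$$b_k\cdot(\bar p_k-\bar p_l)>0\qquad(k\ne l).\tag{7}$$

*Proof.* A field for which all $d_{kl}$ vanish has the form $g+\omega\bar p_k^\perp$. Indeed, after subtracting such a field it vanishes at two points, and then it vanishes everywhere because no three points are collinear. It therefore suffices to find a field $b$ that satisfies (7) and has the same numbers $d_{kl}$ as $a$. For at most three points, solve $b_k\cdot(\bar p_k-\bar p_l)=d_{kl}/2$.

For four points, label them cyclically by $k\in\mathbb Z/4$. Since the diagonals cross, there are non-zero $\gamma_k$ of alternating sign with $\sum\gamma_k=0$ and $\sum\gamma_k\bar p_k=0$. Expanding the products gives $\sum_{k<l}\gamma_k\gamma_ld_{kl}=0$. With $\Gamma_{kl}=|\gamma_k\gamma_l|$, this reads
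$$\Gamma_{02}d_{02}+\Gamma_{13}d_{13}=\sum_k\Gamma_{k,k+1}d_{k,k+1}=:T.$$
Put $\theta_k=\Gamma_{k,k+2}d_{k,k+2}/T>0$, so that $\theta_{k+2}=\theta_k$ and $\theta_k+\theta_{k+1}=1$. Define $b_k$ by
$$b_k\cdot(\bar p_k-\bar p_{k\pm1})=\theta_kd_{k,k\pm1}.$$
On the four sides, (7) holds and the numbers $d_{kl}$ are reproduced. Furthermore, $\sum_l\gamma_l(\bar p_k-\bar p_l)=0$ yields
$$\Gamma_{k,k+2}\,b_k\cdot(\bar p_k-\bar p_{k+2})=\theta_k\big(\Gamma_{k,k+1}d_{k,k+1}+\Gamma_{k,k-1}d_{k,k-1}\big)>0.$$
This is (7) on the diagonals. The right-hand sides for $k$ and $k+2$ add up to $\theta_kT=\Gamma_{k,k+2}d_{k,k+2}$, so $d_{k,k+2}$ is reproduced as well. ∎

Let $z_k=x_k(\lambda)$. The following two lemmas are proven in the appendix.

**Lemma 4 (Splitting of the remainder).** *Let $R$ be smooth and $S$-invariant near $\lambda$, with $R(\lambda)=0$, $DR(\lambda)=0$ and $D^2R(\lambda)$ positive definite. Then $R=\sum_{k=0}^3\rho_k\circ x_k$ near $\lambda$. Here $\rho_k$ is smooth near $z_k$, its value and gradient vanish at $z_k$, and its Hessian there is positive semidefinite. Moreover, $\rho_k=\rho_l$ if $z_k=z_l$.*

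**Lemma 5 (Convex gluing).** *For each $z$ in a finite subset of $\mathbb R^3$, let $N_z$ be smooth near $z$, with positive definite Hessian and tangent plane $L_z$ at $z$. Suppose that $L_z(z')<N_{z'}(z')$ for $z\ne z'$. Then some smooth, uniformly convex $N:\mathbb R^3\to\mathbb R$ equals $N_z$ near each $z$.*

*Proof of Theorem 1.* For (b)⇒(c), note that $\xi_1^2-2\xi_2=|F|^2$ at $\xi=x_k(\nu)$ for every $k$, and that $N-\varepsilon(\xi_1^2-2\xi_2)$ is convex for small $\varepsilon$. The implication (c)⇒(a) holds since polyconvex functions are rank-one convex. Now assume (a).

*Step 1: An expansive motion.* With an $S$-invariant $C$ from Lemma 2, set
$$q(\nu)=W(\lambda)+\sum_iW_iy_i+\sum_{i<j}c_{ij}y_iy_j.$$
At $\lambda$, the function $W-q$ has zero value, zero gradient and positive definite Hessian. The polynomial $q$ is affine in the vectors $v_i=(p_0+p_i)/2$. Writing $\bar p_k=p_k(\lambda)$, one therefore has
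$$q(\nu)=W(\lambda)+\sum_{k=0}^3a_k\cdot(p_k(\nu)-\bar p_k)$$
for some $a_k\in\mathbb R^2$. After averaging over $S$, $a_i=a_j$ whenever $\lambda_i=\lambda_j$.

Evaluate both expressions for $q$ at the images of $\lambda$ under the two exchanges described after (5). For $\{i,j,l\}=\{1,2,3\}$, this gives
$$d_{ij}=(\lambda_i-\lambda_j)^2(s_{ij}+c_{ij}),\qquad d_{0l}=(\lambda_i+\lambda_j)^2(t_{ij}-c_{ij}).$$
By (6), $d_{kl}>0$ whenever $\bar p_k\ne\bar p_l$.

*Step 2: Convex position.* At $\nu=\lambda$, one has $v_j=(\lambda_j,J/\lambda_j)$ for $j=1,2,3$. Among $v_0,\dots,v_3$, the functional $\xi_1+\xi_2$ is maximal only at $v_0$. The functional $\xi_1/\lambda_i+\lambda_i\xi_2/J$ equals $\lambda_j/\lambda_i+\lambda_i/\lambda_j$ at $v_j$ and is at least $6$ at $v_0$. It is thus minimal only at the point $v_i$. By (5), the distinct points among the $\bar p_k$ are vertices of their convex hull, and Lemma 3 provides $b_k$ and $\omega$.

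*Step 3: The tangent planes of $N$.* Equation (5) gives
$$\sum_k\bar p_k^\perp\cdot p_k(\nu)=4\sum_i(\lambda_i\nu_j\nu_l-\lambda_j\lambda_l\nu_i)=4\big(J(\nu)-J(\lambda)-y_1y_2y_3\big).$$
The translation $g$ contributes nothing, since $\sum_kp_k=0$. Hence, the affine functions
$$L_k(\xi)=W(\lambda)+4\,(b_k,-\omega)\cdot(\xi-z_k)$$
satisfy
$$\frac14\sum_kL_k(x_k(\nu))=q(\nu)-4\omega\,y_1y_2y_3.$$
The cubic term does not affect the derivatives up to second order at $\lambda$. All $z_k$ have the same third entry, so (7) gives $L_k(z_l)<W(\lambda)=L_l(z_l)$ for $z_k\neq z_l$.

*Step 4: Construction of $N$.* For small $\delta>0$, Lemma 4 applies to
$$R(\nu)=W(\nu)-\frac14\sum_k\Big(L_k(x_k(\nu))+\delta\,|x_k(\nu)-z_k|^2\Big).$$
The functions $N_{z_k}(\xi)=L_k(\xi)+\delta|\xi-z_k|^2+4\rho_k(\xi)$ meet the hypotheses of Lemma 5. The resulting $N$ satisfies $W=\frac14\sum_kN\circ x_k$ near $\lambda$. Since both $\Psi$ and $\Psi_N$ are frame-indifferent and isotropic, they agree on a window. ∎

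### 3.2 The incompressible case

**Corollary 6 (Local representation under incompressibility).** *Theorem 1 holds for incompressible energies, with $N:\mathbb R^2\to\mathbb R$.*

*Proof.* The arguments for (b)⇒(c)⇒(a) are unchanged. Given (a), consider the compressible energy $\Psi(J^{-1/3}F)+\kappa(J-1)^2$. At $F_0$, the second derivative of the first term is positive on rank-one directions with $\operatorname{cof}F_0:H=0$. The second term contributes $2\kappa(\operatorname{cof}F_0:H)^2$. The unit rank-one matrices form a compact set, so the sum is strongly elliptic for large $\kappa$. Apply Theorem 1 and restrict $N$ to $\xi_3=1$. ∎

**Remark 1.** Growth conditions can be imposed without changing the energy on a smaller window. It suffices to add to $N$ a convex non-decreasing function of $\xi_1^2-2\xi_2$ and a convex barrier in $\xi_3$, both vanishing near the points $z_k$. In the compressible case, the extension is not claimed to be stress-free at $F=I$.

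## 4 Local universal approximation and further consequences

The statements of this section hold for compressible and incompressible materials.

**Theorem 7 (Local universal approximation by reduced CSSV-NNs).** *Let $\Psi$ be smooth and strongly elliptic at $F_0$. Then there is a window on which $\Psi$, $D\Psi$ and $D^2\Psi$ are approximated simultaneously and uniformly, to any accuracy, by reduced CSSV-NNs with Softplus activation.*

*Proof.* Take $N$ and the window from (b). Fix a mollifier $\phi$ such that $N*\phi$ is $C^2$-close to $N$ on a large ball. Softplus ICNNs approximate continuous convex functions uniformly on compact convex sets [1, Lemma 6]. If $n$ is a sufficiently accurate approximation of $N$ on a larger ball, then $n*\phi$ is $C^2$-close to $N*\phi$.

As $n$ is smooth, the Riemann sums of $n*\phi$ converge in $C^2$. Each is a non-negative combination of translates of $n$, and hence an ICNN consisting of parallel copies of $n$. Thus, the function of $\nu$ in (4) is approximated in $C^2$ on any given ball. For a symmetric function, $s_{ij}$ is a mean of second derivatives along the segment that exchanges $\nu_i$ and $\nu_j$. Therefore, (1) and isotropy transfer the convergence to $F$. ∎

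**Corollary 8 (No further pointwise inequalities).** *Consider a closed condition on the value and finitely many derivatives of an energy at $F_0$. If it holds for all polyconvex energies that are smooth near $F_0$, then it holds for every smooth energy that satisfies the Legendre–Hadamard condition at $F_0$.*

*Proof.* Apply (a)⇒(b) to $\Psi+\varepsilon|F|^2$ and let $\varepsilon\to0$. ∎

**Corollary 9 (Stability under large rotations of the principal axes).** *Let $\Psi$ be smooth and strongly elliptic at $F_0$. There are $r,\varepsilon>0$ such that*
$$\int_\Omega\Psi(\nabla\varphi)\,dV\ge|\Omega|\,\Psi(F_0)+\varepsilon\int_\Omega|\nabla\varphi-F_0|^2\,dV$$
*for every bounded domain $\Omega$ and every Lipschitz map $\varphi$ with $\varphi(X)=F_0X$ on $\partial\Omega$ and $\nabla\varphi\in\mathcal U_r$ almost everywhere.*

*Proof.* This is the quasiconvexity inequality for the polyconvex energy in (c), combined with $\int_\Omega(|\nabla\varphi|^2-|F_0|^2)=\int_\Omega|\nabla\varphi-F_0|^2$. ∎

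Here neither $\nabla\varphi$ nor $\nabla\varphi^T\nabla\varphi$ has to be close to its homogeneous value.

## 5 The local range of Ball's criterion for incompressible materials

In the logarithmic strains $h_i=\log(\nu_i/\lambda_i)$, which satisfy $\sum_ih_i=0$, expand
$$W=W(\lambda)+\sigma\cdot h+\tfrac12K(h)+o(|h|^2),$$
where $K$ is a quadratic form. The $\sigma_i$ are the principal Cauchy stresses, up to a common pressure. For $\pi\in\mathbb R$, set
$$\alpha_i=\frac{(\sigma_i-\pi)_+}{\lambda_i},\qquad\beta_i=\lambda_i(\pi-\sigma_i)_+,\tag{8}$$
$$q_\pi(\nu)=W(\lambda)+\sum_i\alpha_i(\nu_i-\lambda_i)+\sum_i\beta_i(\nu_i^{-1}-\lambda_i^{-1}).\tag{9}$$

**Theorem 10 (Local range of the Ball form).** *Let $\Psi$ be incompressible and smooth on a window. If it agrees on a window with an energy of Ball form, then there is a pressure $\pi$ such that*
$$\alpha_1\ge\alpha_2\ge\alpha_3,\qquad\beta_1\le\beta_2\le\beta_3,\qquad K(h)\ge\sum_i|\sigma_i-\pi|\,h_i^2\quad\text{whenever }\sum_ih_i=0.\tag{10}$$
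*The converse holds if $\Psi$ is strongly elliptic at $F_0$ and the last inequality is strict for $h\ne0$.*

The last condition in (10) sharpens Hill's inequality, i.e., the positivity of $K$, which was obtained in [7].

*Proof.* On the constraint, $\nu_j\nu_l=\nu_i^{-1}$. A subgradient of $\psi$ at $m(\lambda)$ thus gives a minorant of the form (9), with some $\alpha,\beta\ge0$, valid for all positive stretches. Subtracting multiples of the non-negative functions
$$\Delta_i(\nu)=\nu_i/\lambda_i+\lambda_i/\nu_i-2$$
achieves $\alpha_i\beta_i=0$ for each $i$. The first derivatives at $\lambda$ then give (8) for some $\pi$, and the second derivatives give the bound on $K$.

If $\lambda_i=\lambda_j$, then $\sigma_i=\sigma_j$, and the corresponding coefficients agree. If $\lambda_i>\lambda_j$, evaluating the minorant at the point with these two stretches exchanged yields
$$(\alpha_i-\alpha_j)(\lambda_i-\lambda_j)+(\beta_j-\beta_i)(\lambda_j^{-1}-\lambda_i^{-1})\ge0.$$
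Now $\alpha_i<\alpha_j$ would force $\beta_j=0$, and $\beta_i>\beta_j$ would force $\alpha_i=0$. Either makes the left-hand side negative. This proves (10).

Conversely, the rearrangement inequality gives $q_\pi(P\lambda)\le W(\lambda)$ for all permutations $P$. By (3), $\sigma_i>\sigma_j$ whenever $\lambda_i>\lambda_j$. Hence, $q_{\sigma_2}(P\lambda)<W(\lambda)$ for $P\notin S$. For small $\delta>0$, the function
$$q=(1-\delta)q_\pi+\delta q_{\sigma_2}+\delta^2\sum_i\Delta_i$$
has six positive coefficients and satisfies $q(P\lambda)<W(\lambda)$ for $P\notin S$. Moreover, $W-q$ has a non-degenerate local minimum zero at $\lambda$.

Regard $W-q$ as a function of $(\nu_1,\nu_2)$. The supremum of its tangent planes over a small disc extends it from that disc to a convex function with arbitrarily small Lipschitz constant. Adding this extension to $q$ gives a convex non-decreasing function $\psi_0$ on $\mathbb R^6$. For $\nu$ near $\lambda$, the value $\psi_0(m(P\nu))$ equals $W(\nu)$ if $P\in S$ and is smaller otherwise. The maximum over $P$ is the required energy. ∎

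Ball's original criterion also requires $\psi$ to be invariant under *independent* permutations of its first three and its next three arguments. The improvement in [1] removes this requirement.

**Corollary 11 (Equivalence of the two Ball criteria).** *Every incompressible energy of Ball form satisfies Ball's original criterion.*

*Proof.* The first paragraph of the preceding proof gives, without any smoothness, a touching minorant $c+\alpha\cdot\nu+\beta\cdot\nu^{-1}$ at every state. Here $\nu^{-1}$ is taken entrywise, and $\alpha,\beta\ge0$ have disjoint supports. One permutation can therefore assign the largest stretches optimally to $\alpha$ and the smallest ones optimally to $\beta$. Hence,
$$(X,X')\mapsto c+\max_P\alpha\cdot PX+\max_{P'}\beta\cdot P'X'$$
is at most $W(\nu)$ at $(X,X')=(\nu,\nu^{-1})$, with equality at the touching state.

The supremum of these functions is convex, non-decreasing and separately symmetric, and it represents $W$. It is finite, being bounded by $W(\tau,1,1/\tau)$ for every $\tau>\sum_i(|X_i|+|X_i'|)$. ∎

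## 6 Examples

### 6.1 The Ball form is restrictive at every distorted state

Let $\lambda_1>\lambda_3$ and $0<\delta<1$. Near $\lambda$, consider
$$W=\lambda\cdot y+(1-\delta)(y_1y_2+y_1y_3+y_2y_3)+\tfrac\delta2|y|^2 .$$
Condition (6) holds with $c_{ij}=1-\delta$. Along $\nu=(\lambda_1e^\tau,\lambda_2,\lambda_3e^{-\tau})$, the derivatives at $\tau=0$ are
$$W'=\lambda_1^2-\lambda_3^2,\qquad W''=(\lambda_1-\lambda_3)^2+\delta(\lambda_1+\lambda_3)^2.$$
For small $\delta$, one has $W''<W'$, so $W$ is strictly concave in $\nu_1$ on this curve near $\lambda$.

Every energy of Ball form is convex in $\nu_1$ there, since $J$ is constant and the other entries of $m$ are convex in $\nu_1$. This is a concave-curve certificate of the kind used in [8]. Thus, Ball NNs and UInvar NNs cannot approximate $W$ on any window, whereas Theorem 7 applies. The argument covers both the compressible and the incompressible case.

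### 6.2 Arbitrary uniaxial response

Let $\ell\ne1$ be positive, and let $w$ be any smooth function near $\ell$ with $(\ell-1)w'(\ell)>0$. Near $\lambda=(\ell,\ell^{-1/2},\ell^{-1/2})$, where the ordering is immaterial, put
$$W=w(\nu_1)+\kappa(\nu_2-\nu_3)^2.$$
By (3), one can fix $c_{12}=c_{13}\in(-s_{12},t_{12})$ independently of $\kappa$. Since $s_{23}=4\kappa$ and $t_{23}=0$, take $c_{23}=-2\kappa$. Then
$$u\cdot(D^2W-C)u=w''u_1^2-2c_{12}u_1(u_2+u_3)+2\kappa(u_2^2+u_3^2),$$
which is positive definite on the plane $\sum_iu_i/\lambda_i=0$ for large $\kappa$.

By (2) and Corollary 6, $w$ is, near $\ell$, the uniaxial energy of a globally polyconvex incompressible material. In particular, at any prescribed tensile stretch, the true stress can have any positive value and any slope, however negative.

### 6.3 The windows cannot be joined

Consider the incompressible energy $\Psi=\sqrt{|F|^2-3+\varepsilon}$ with $0<\varepsilon<1$. On each admissible rank-one line, the radicand is a quadratic polynomial without real zeros. Thus, $\Psi$ is strongly elliptic everywhere.

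If it were polyconvex, $W$ would be a supremum of minorants $c+\alpha\cdot\nu+\beta\cdot\nu^{-1}$ on $\nu_1\nu_2\nu_3=1$. Testing with $(\tau,\pm\tau,\pm\tau^{-2})$ and its permutations as $\tau\to\infty$ gives $\beta=0$. Sending $(\nu_1,\nu_3)$ to infinity along rays then gives $\alpha_1^2+\alpha_3^2\le1$. Consequently,
$$W(\tau,1,1/\tau)-W(1,1,1)\le|(\tau-1,\,1/\tau-1)|=\tau-1+o(1).$$
The left-hand side equals $\tau-\sqrt\varepsilon+o(1)$, which is a contradiction. Hence, polyconvexity is not a local property of isotropic energies. For general integrands, this is due to Kristensen [17].

### 6.4 Degenerate ellipticity is not sufficient

The last two examples use that a polyconvex function that is finite near $F_0$ has a minorant, affine in the minors, that touches it at $F_0$. Indeed, the minors are affinely independent functions, and their mean over a small cube centered at $F_0$ is their value at $F_0$. This value is thus interior to the domain of the convex representative.

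For distinct $\lambda_i$, let $W=\lambda\cdot y+\chi(y_1,y_2)$ with
$$\chi=y_1^4+y_2^4+\tfrac32y_1^2y_2^2-2y_1y_2(y_1^2+y_2^2).$$
Here $\chi_{11}=3(2y_1-y_2)^2$ and $\chi_{22}=3(2y_2-y_1)^2$, while $s_{ij}$ and $t_{ij}$ are close to one near $\lambda$. By (2) with $c_{12}=\chi_{12}$ and $c_{13}=c_{23}=0$, the Legendre–Hadamard condition holds on a whole window.

A touching minorant would give $\chi\ge cy_1y_2$ near zero. This forces $c=0$ and contradicts $\chi(\tau,\tau)=-\tau^4/2$. No polyconvex function agrees with this energy near $F_0$.

### 6.5 Failure in dimensions above three

For $n=4$ and distinct $\lambda_i$, let $W=\lambda\cdot y+\frac12y\cdot Ay$ with
$$A=(\sqrt2-\eta)I-2B,\qquad B=\begin{pmatrix}0&G\\G&0\end{pmatrix},\qquad G=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
The matrix $B$ has the sign pattern of the CHSH inequality and satisfies $B^2=2I$. Since $s_{ij}=t_{ij}=1$, the form (1) is $u\cdot Au+\sum_{i\ne j}H_{ij}^2$. For $H$ of rank one, it is at least
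$$u\cdot(\sqrt2I-B)u+\Big(\sum_{i\ne j}|u_iu_j|-u\cdot Bu\Big)-\eta|u|^2.$$
The first two terms are non-negative. The first vanishes only if $(u_3,u_4)=(u_1+u_2,u_1-u_2)/\sqrt2$, and the second only if $u_1u_2=u_3u_4=0$. Together, these conditions force $u=0$. The energy is therefore strongly elliptic for small $\eta>0$.

A touching minorant would bound (1) from below by a linear combination of the $2\times2$ minors of $H$. Write the positive semidefinite rank-two matrix $Y=I+B/\sqrt2$ as $u\otimes u+u'\otimes u'$. Consider $\operatorname{diag}u$, $\operatorname{diag}u'$ and, for each $i<j$, the matrix with entries
$$H_{ij}=\sqrt{|Y_{ij}|},\qquad H_{ji}=\operatorname{sgn}(Y_{ij})\sqrt{|Y_{ij}|}$$
and zeros elsewhere. Every $2\times2$ minor sums to zero over these matrices. The form (1), however, sums to
$$A:Y+\sum_{i\ne j}|Y_{ij}|=-4\eta<0.$$
Thus, no polyconvex function has this Hessian at $F_0$. For $n>4$, extend $A$ by an identity block.

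## 7 Conclusion

Near any finite deformation of a three-dimensional isotropic material, polyconvexity excludes no smooth strongly elliptic response. The same holds for the reduced form with its four evaluations, whereas the Ball form imposes additional restrictions on the tangent stiffness.

| Network | Smooth responses that can be approximated near a state |
|---|---|
| CSSV-NN | all strongly elliptic ones |
| Reduced CSSV-NN | all strongly elliptic ones |
| Ball NN | not all of them, whenever $\lambda_1>\lambda_3$ |
| UInvar NN | at most those of the Ball NN |

If an arbitrarily large, optimally trained reduced CSSV-NN fails on a smooth strongly elliptic material, the cause is therefore a relation between separate deformation states. The size of the window depends on the energy. The global necessity of the reduced criterion, raised in [1], is a different question and is not addressed here.

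## Appendix A. Proof of Lemma 4: Splitting of the remainder

*Case $\lambda_1>\lambda_3$.* The entries of $E_2\lambda=(-\lambda_1,\lambda_2,-\lambda_3)$ are distinct. The Jacobian of $e$ is a Vandermonde determinant up to sign, so $x_2$ is a local diffeomorphism at $\lambda$.

Let $n\in\{1,2\}$ be the number of indices $k$ with $z_k=z_2$. Set $\rho_k=\frac1nR\circ x_2^{-1}$ for these indices and $\rho_k=0$ otherwise. If $z_k=z_2$, then $x_k=x_2\circ P$ for some $P\in S$, so $\rho_k\circ x_k=R/n$. Definiteness of a Hessian at a critical point is independent of the coordinates. This gives the remaining assertions.

*Case $\lambda=(\ell,\ell,\ell)$.* Now $z_1=z_2=z_3\ne z_0$. With $e=(e_1,e_2,e_3)$, put
$$\zeta=e_1-3\ell,\qquad w_i=\nu_i-e_1/3,\qquad M_j=\sum_iw_i^j.$$
Then $M_2=\frac23e_1^2-2e_2$ and $M_3=3e_3-e_1e_2+\frac29e_1^3$. Thus, $(\zeta,M_2,M_3)$ are smooth coordinates on the space of $x_0=e(\nu)$, centered at $z_0$.

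By Glaeser's theorem [16], a smooth symmetric function is a smooth function of the elementary symmetric polynomials. After a symmetric cut-off, this gives $R=\Phi(\zeta,M_2,M_3)$ near $\lambda$, with $\Phi$ smooth. Let $\alpha=\partial_{M_2}\Phi(0)$ and $\beta=\partial_{M_3}\Phi(0)$. The assumptions on $R$ imply
$$\Phi(0)=\partial_\zeta\Phi(0)=0,\qquad\partial_\zeta^2\Phi(0)>0,\qquad\alpha>0.$$

For $\xi$ near $z_1$, the polynomial $X^3-\xi_1X^2+\xi_2X-\xi_3$ has a simple root $r(\xi)$ near $\ell$, which depends smoothly on $\xi$. The function $w(\xi)=(r(\xi)+\xi_1)/3$ satisfies $w(x_i(\nu))=w_i$ for $i=1,2,3$. Since $\sum_iw_i=0$, Newton's identities give $2M_4=M_2^2$ and $3M_6=M_3^2+\frac34M_2^3$. Hence, $\sum_k\rho_k\circ x_k=R$ holds for
$$\rho_1=\rho_2=\rho_3=\alpha w^2+\beta w^3-\kappa(2w^4+3w^6),$$
$$\rho_0=\Phi-\alpha M_2-\beta M_3+\kappa\big(M_2^2+M_3^2+\tfrac34M_2^3\big).$$
The values and gradients vanish at the respective base points. The Hessian of $\rho_1$ is $2\alpha\,\nabla w\otimes\nabla w$, which is positive semidefinite. In the coordinates $(\zeta,M_2,M_3)$, the Hessian of $\rho_0$ is $D^2\Phi(0)+2\kappa\operatorname{diag}(0,1,1)$. It is positive definite for large $\kappa$, because $\partial_\zeta^2\Phi(0)>0$. ∎

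## Appendix B. Proof of Lemma 5: Convex gluing

The hypotheses persist if a small multiple of $|\xi|^2$ is subtracted from all $N_z$. It is therefore enough to construct a smooth convex $N$.

The standard regularized maximum is used, i.e., the maximum function convolved with a narrow even mollifier in each variable. It is smooth, convex and non-decreasing. It equals the largest argument whenever that argument exceeds all others by more than the diameter of the mollifier's support.

Fix $z$ and let $\rho=N_z-L_z$. There is $A>0$ such that, for all small $r$, the function $\rho$ is convex on $|\xi-z|\le2r$ and satisfies $0\le\rho\le A|\xi-z|^2$ there. The cone
$$k(\xi)=4Ar\big(|\xi-z|-r/2\big)$$
is strictly smaller than $\rho$ at $z$ and strictly larger on the sphere $|\xi-z|=r$. Let $\tilde\rho_z$ be a sufficiently fine regularized maximum of $\rho$ and $k$ inside this sphere, and let $\tilde\rho_z=k$ outside. Then $\tilde\rho_z$ is smooth and convex on $\mathbb R^3$. It equals $\rho$ near $z$ and is $O(r)$ at the other points $z'$.

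For small $r$, the function $L_z+\tilde\rho_z$ therefore strictly exceeds all other functions $L_{z'}+\tilde\rho_{z'}$ at the point $z$. A sufficiently fine regularized maximum of these finitely many functions is the required $N$. ∎
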